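# Exact Deception Against Data-Driven Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender who adds state feedback to a plant changes the optimal policy that an observer of the plant will learn. Existing designs search locally for a feedback that brings this policy close to a target. We determine when the target can be reached exactly, for continuous-time plants with positive definite weights $Q,R$ and arbitrary input matrices of full column rank. The characterization covers every target of a minimizing learner, and every target $\bar K$ of a maximizing learner with $\bar K^\top R\bar K\prec Q$. It consists of a linear matrix inequality, a rank condition, and an algebraic identity, and it yields the deceptive gain from two semidefinite programs. For unrestricted targets of a maximizing learner, the question is NP-hard even with one actuator per player. However, if the defender's input range strictly contains the learner's, a sign condition and a minimum-phase condition decide it for all targets. Finally, we consider smooth control-affine plants in which the learner's input distribution is involutive and lies, at the origin, within the defender's. There, a nonlinear policy can be induced locally if and only if it is integrable and its linearization can be induced.

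## I. Introduction

An agent that learns an optimal policy from data solves a control problem for whichever plant produced the data. A second agent who knows that plant can exploit this. By closing an additional feedback loop while the data are collected, it presents the learner with a different plant, and any consistent learning algorithm returns the optimal policy of that plant.

Fotiadis, Kanellopoulos, Vamvoudakis, and Topcu [1] turned this observation into a defense against adversaries who learn linear-quadratic attacks. Their defender selects a benign target gain and minimizes a regularized distance between the target and the learned gain. The problem is nonconvex. Their algorithm provably approaches stationarity when the target is close enough to the nominal attack, and a minimum when, in addition, the regularization is strong.

These guarantees leave open which policies the learner can be made to learn at all. If a local method stops with a nonzero error, the defender cannot tell whether the method has failed or the target is out of reach. The question is a counterpart of Kalman's inverse problem [2]. Kalman fixed the plant and asked for a cost that makes a given gain optimal. Here the cost belongs to the opponent, and the plant can be changed only through the defender's actuators.

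In this paper, we show that this problem has a hidden convex structure. Exact deception requires a quadratic matrix equation to hold together with a linear constraint. Relaxing the equation to an inequality gives a convex problem, whose solutions generally induce the wrong gain. We identify precisely when such a solution can be converted into an exact one, and we give the conversion.

### Related work

Poisoning a linear-quadratic learner through its *cost* is a convex problem [3], [4]. Huang and Zhu [4] characterize the feasible targets by means of inverse optimal control, a theory developed in [2], [5], [6] and extended to minimax problems in [7]. Poisoning the *dynamics* instead gives bilinear constraints. King, Do, and Chen [8] allow arbitrary changes of the state matrix and apply an alternating heuristic, while [1] restricts the changes to an input channel. The attacks of [9] destabilize the learned controller without prescribing it. In converse optimality [10], one constructs a drift for a given value function, whereas here only the policy is given and the drift is constrained. We are not aware of an earlier characterization of the gains that can be induced through a given input channel.

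Several of our tools are classical. The relaxed problem is a form of feedback passivation [11], [12], and the conditions of Theorem 2 reduce to the usual passivation conditions when the two input ranges coincide. The elimination of the gain in Lemma 1 comes from covariance assignment [13]. Lemma 2 is a version of the fact that extremal solutions of a dissipation inequality minimize its rank [14], [15]. We also use stabilization by rotation [16] and the stable-manifold construction for Hamilton–Jacobi equations [17]. Static output feedback stabilization has recently been proved NP-hard [18], [19]. Our reduction does not use that result, and is based on choosing among spectral factors.

Our contributions are as follows.

1. For arbitrary input channels, we give necessary and sufficient conditions for inducing a target exactly, together with a construction (Theorem 1). They apply to all targets of a minimizing learner, and to targets of a maximizing learner with $\bar K^\top R\bar K\prec Q$.
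2. We remove the restriction on the target when the defender's input range strictly contains the learner's (Theorem 2). For controllable plants with this property, we obtain the globally optimal value of the problem of [1] in the limit of vanishing regularization.
3. We prove that, with neither restriction, exact deception of a maximizing learner is NP-hard (Theorem 3).
4. We treat nonlinear plants, which [1] leaves for future work, locally and under an involutivity assumption (Theorem 4). The conditions are necessary and sufficient for matched channels, and sufficient otherwise.

*Structure:* Sections II and III fix the notation and the problem. Section IV contains the main characterization, Section V treats unrestricted targets, and Section VI treats nonlinear plants. Section VII discusses the scope of the results, and Section VIII concludes. All proofs are in the Appendix.

## II. Preliminaries

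*Notation:* We write $M^\top$, $M^*$, $M^+$, and $\mathrm{Ran}(M)$ for the transpose, conjugate transpose, pseudoinverse, and range of a matrix $M$. The statements $M\succ0$ and $M\succeq0$ include symmetry. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, and $\|x\|_M^2=x^*Mx$. The imaginary unit is $j$. A real quadratic form is extended to complex vectors as the Hermitian form with the same matrix. Smooth means $C^\infty$, and $\partial h$ is the Jacobian of $h$. Matrix blocks may be empty.

## III. Problem Formulation

### A. The Learner's Model and Objective

Consider the plant
$$\dot x=Ax+B_uu+B_aa,\tag{1}$$
with state $x\in\mathbb R^n$, defender input $u\in\mathbb R^{m_u}$, and learner input $a\in\mathbb R^{m_a}$. The learner seeks a stabilizing policy $a=Kx$ that optimizes
$$\int_0^\infty\big(x^\top Qx-\sigma\,a^\top Ra\big)\,\mathrm dt,\qquad\sigma\in\{1,-1\}.\tag{2}$$
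For $\sigma=1$ it maximizes (2), and is the attacker of [1]. For $\sigma=-1$ it minimizes (2), and is an ordinary regulator. In both cases we call the deceiving party the defender.

**Assumption 1.** $Q\succ0$, $R\succ0$, and $B_u$, $B_a$ have full column rank.

This assumption is in force throughout. Dependent columns of $B_u$ can always be deleted.

### B. The Defender's Model and Objective

As in [1], the defender knows the matrices in (1) and (2), and applies $u=\Lambda x$ during learning. The learner then obtains
$$K_u(\Lambda)=\sigma R^{-1}B_a^\top P,\tag{3}$$
where $P\succ0$ solves
$$(A+B_u\Lambda)^\top P+P(A+B_u\Lambda)+Q+\sigma PB_aR^{-1}B_a^\top P=0\tag{4}$$
and makes $A+B_u\Lambda+B_aK_u(\Lambda)$ Hurwitz. There is at most one such $P$, and $K_u(\Lambda)$ is defined when it exists.

**Definition 1.** A target $\bar K\in\mathbb R^{m_a\times n}$ is *inducible* if $K_u(\Lambda)=\bar K$ for some $\Lambda$. It is *mild* if $\sigma\bar K^\top R\bar K\prec Q$.

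Every target of a minimizing learner is mild. For a maximizing learner, mildness means that the running payoff under the target is positive at every nonzero state.

**Problem 1.** Decide whether $\bar K$ is inducible and, if it is, construct $\Lambda$.

## IV. Deception Design

### A. Characterization of the Inducible Gains

Let $d=n-m_u$, and let the columns of $N\in\mathbb R^{n\times d}$ be a basis of $\ker B_u^\top$. Define
$$C=\sigma R\bar K,\qquad\hat A=A+\tfrac12B_a\bar K,\qquad\mathcal R(X)=\hat AX+X\hat A^\top+XQX,\tag{5}$$
and write $\hat A_\Lambda=\hat A+B_u\Lambda$. We call $(\Lambda,P)$ an *exact pair* if
$$P\succ0,\qquad PB_a=C^\top,\qquad\hat A_\Lambda^\top P+P\hat A_\Lambda+Q=0.\tag{6}$$

**Lemma 1.** *The following hold.*

1. *$K_u(\Lambda)=\bar K$ if and only if $(\Lambda,P)$ is an exact pair for some $P$ and $A+B_u\Lambda+B_a\bar K$ is Hurwitz. For a mild target, the second requirement follows from the first.*
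2. *A matrix $P\succ0$ belongs to an exact pair if and only if $X=P^{-1}$ satisfies*
$$XC^\top=B_a,\qquad N^\top\mathcal R(X)N=0.\tag{7}$$
*In that case, one may take*
$$\Lambda=-B_u^+\,\mathcal R(X)\big(I-\tfrac12B_uB_u^+\big)X^{-1}.\tag{8}$$

Thus the defender must make the learner's channel passive, with dissipation exactly $x^\top Qx$. To describe when this is possible, let $\omega$ be real with $j\omega$ not an eigenvalue of $\hat A$. Define the $m_a\times m_a$ Hermitian matrix $\Theta(\omega)$ by
$$\mu^*\Theta(\omega)\mu=\max_{x,u}\big\{2\,\mathrm{Re}(\mu^*Cx)-x^*Qx\ :\ j\omega x=\hat Ax+B_uu+B_a\mu\big\},\tag{9}$$
where all vectors are complex. With $a=\mu+\frac12\bar Kx$, the objective in (9) equals
$$\sigma\big(\|a\|_R^2-\|a-\bar Kx\|_R^2\big)-\|x\|_Q^2.$$
Without a defender, $\Theta\equiv0$ is therefore Kalman's return-difference identity. Our main result shows that each actuator of the defender permits one unit of rank in the failure of this identity.

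**Theorem 1.** *An exact pair exists if and only if the following three conditions hold.*

*(a) There is a matrix $X$ with*
$$X\succ0,\qquad XC^\top=B_a,\qquad N^\top\mathcal R(X)N\preceq0.\tag{10}$$

*(b) $\operatorname{rank}\Theta(\omega)\le m_u$ wherever $\Theta$ is defined.*

*(c) $\mu^\top(2C\hat AB_a+B_a^\top QB_a)\mu=0$ for every real $\mu$ with $\mu^\top CB_u=0$.*

*Hence (a)–(c) are necessary for any target to be inducible, and they are necessary and sufficient for a mild target.*

By a Schur complement, (10) is a linear matrix inequality (LMI). Conditions (b) and (c) involve only the data. Condition (b) is automatic if $m_u\ge m_a$, and both are automatic if $\bar KB_u$ has full row rank.

**Corollary 1.** *The following hold.*

1. *Let $\bar K$ be mild with $\operatorname{rank}\bar KB_u=m_a$. Then $\bar K$ is inducible if and only if (10) is feasible. In particular, it is inducible whenever it is inducible for some weight $Q'\succeq Q$.*
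2. *If $\operatorname{rank}\bar KB_u<m_a$, then $t\bar K$ is inducible for at most two real numbers $t$.*
3. *If $\sigma=1$, every inducible target satisfies $\|R^{-1}B_a^\top N\|\le2\|\bar KQ^{-1/2}\|\,\|Q^{-1/2}A^\top N\|$.*

Item 1 requires no inclusion between the two input ranges. Under its hypotheses, any gain obtainable by inflating the learner's state cost is also obtainable by feedback, with the cost untouched. Item 2 applies to every target when $m_u<m_a$, so exact deception is exceptional for a defender with fewer actuators than the learner. By item 3, the learned attack can be made arbitrarily small only if $\mathrm{Ran}(B_a)\subseteq\mathrm{Ran}(B_u)$. This is the condition assumed for that purpose in [1].

### B. Construction of the Deceptive Gain

For a symmetric $Y\in\mathbb R^{d\times d}$, define a quadratic form in $(p,v,\mu)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^{m_a}$ by
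$$\Phi_Y(p,v,\mu)=\|Nv+C^\top\mu-\hat A^\top Np\|_{Q^{-1}}^2-2p^\top Yv-2p^\top N^\top B_a\mu.\tag{11}$$
Given a solution $X_0$ of (10), put $Y_0=N^\top X_0N$ and consider the semidefinite program
$$\max_Y\ \operatorname{tr}Y\qquad\text{s.t.}\qquad Y\succeq Y_0,\quad\Phi_Y\ge0.\tag{12}$$

**Lemma 2.** *Problem (12) has a maximizer. For any maximizer $Y$, write*
$$\Phi_Y(p,v,\mu)=\|G_0p+G_1v+G_2\mu\|^2,$$
*where $G=[G_0\ \ G_1\ \ G_2]$ is real and has full row rank $\rho$. Then $[G_0-sG_1\ \ G_2]$ has rank $\rho$ whenever $\mathrm{Re}\,s>0$, and*
$$\rho=d+\max_\omega\operatorname{rank}\Theta(\omega).$$

Condition (b) thus says that $\Phi_Y$ is a sum of $n$ squares. The proof of Theorem 1 recovers a solution of (7) from these squares, which gives the following procedure.

> **Algorithm 1: Exact deception for a mild target**
>
> 1. Check (c) and find a solution $X_0$ of (10). If either step fails, the target is not inducible.
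> 2. Solve (12). If $\operatorname{rank}\Phi_Y>n$, the target is not inducible.
> 3. Factor $\Phi_Y$ as in (20), and form $X$ by (21).
> 4. Return $\Lambda$ from (8).

**Example 1.** Let $\sigma=1$, $Q=I$, $R=1$, and
$$A=\begin{bmatrix}-2&1\\0&-1\end{bmatrix},\quad B_u=\begin{bmatrix}0\\1\end{bmatrix},\quad B_a=\begin{bmatrix}1\\0\end{bmatrix},\quad\bar K=\frac1\gamma\begin{bmatrix}1&1\end{bmatrix},\quad\gamma>\sqrt2.$$
The target is mild, and the input channels are orthogonal. Condition (10) reads
$$X=\begin{bmatrix}\gamma+t&-t\\-t&t\end{bmatrix},\qquad t>0,\qquad(\gamma+t-2)^2+(t-1)^2\le4.$$
For $\gamma\le3$ it holds at $t=1$. For $\gamma>3$ the left side of the last inequality increases with $t\geq 0$. Hence $\bar K$ is inducible exactly when $\gamma<2+\sqrt3$. For $\gamma=3$, equality holds at $t=1$, and (8) gives $\Lambda=\frac13[1\ \ 1]$. The matrix $A+B_u\Lambda+B_a\bar K$ then has eigenvalues $-2$ and $-1/3$.

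## V. Analysis of Unrestricted Targets

For a target that is not mild, an exact pair may give a nonstabilizing solution of (4), which the learner will not select. The difficulty of avoiding this depends on the defender's actuators.

### A. A Spare Actuator

Suppose that the learner acts only through channels available to the defender, as when it has compromised some of the actuators. One additional input direction then removes the need for mildness.

**Theorem 2.** *Let $\mathrm{Ran}(B_a)\subseteq\mathrm{Ran}(B_u)$, and suppose that $m_u>m_a$ or that $\bar K$ is mild. Then $\bar K$ is inducible if and only if*
$$\sigma R\bar KB_a\succ0\quad\text{and}\quad\operatorname{rank}\begin{bmatrix}A-sI&B_u\\\bar K&0\end{bmatrix}=n+m_a\ \text{ for all }\mathrm{Re}\,s\ge0.\tag{13}$$

Conditions (13) involve neither $Q$ nor the magnitude of the target. They also determine the limit of the design problem of [1],
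$$J^\star(\Gamma)=\inf_\Lambda\ \|K_u(\Lambda)-\bar K\|_{\mathrm F}^2+\operatorname{tr}(\Lambda^\top\Gamma\Lambda),\qquad\Gamma\succ0.\tag{14}$$

**Corollary 2.** *Let $(A,B_u)$ be controllable and $\mathrm{Ran}(B_a)\subsetneq\mathrm{Ran}(B_u)$. The closure of the set of inducible gains is the convex cone $\mathcal K=\{K:\sigma RKB_a\succeq0\}$. For every $\bar K$,*
$$\lim_{\Gamma\to0}J^\star(\Gamma)=\min_{K\in\mathcal K}\|K-\bar K\|_{\mathrm F}^2.$$

### B. Hardness in General

For arbitrary channels, choosing a stabilizing exact pair is a combinatorial problem.

**Theorem 3.** *For $\sigma=1$ and rational data, deciding whether $\bar K$ is inducible is NP-hard. This remains true when $m_u=m_a=1$, $A$ is Hurwitz, $(A,B_u)$ is controllable, $\bar KB_u\ne0$, and an exact pair exists.*

It is remarked in [1] that maximizing learners are harder to deceive than minimizing ones. Theorems 1 and 3 make this precise. For single-input players with $\bar KB_u\neq0$, one LMI decides the minimizing case, while the maximizing case is NP-hard.

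## VI. Deception Against Nonlinear Optimal Control

Consider $\dot x=f(x)+g_u(x)u+g_a(x)a$, and replace $x^\top Qx$ in (2) by $q(x)$. Let the target be a policy $\bar k(x)$. All functions are smooth near the origin, with
$$f=Ax+O(\|x\|^2),\qquad q=x^\top Qx+O(\|x\|^3),\qquad\bar k=\bar Kx+O(\|x\|^2),$$
and $g_u(0)=B_u$, $g_a(0)=B_a$.

We call $\bar k$ *locally inducible* if there are smooth functions $\lambda=\Lambda x+O(\|x\|^2)$ and $V=x^\top Px+O(\|x\|^3)$ such that $P\succ0$, the matrix $A+B_u\Lambda+B_a\bar K$ is Hurwitz, and near the origin
$$\partial V\,g_a=2\sigma\bar k^\top R,\qquad\partial V(f+g_u\lambda)+q+\sigma\bar k^\top R\bar k=0.\tag{15}$$
These are the learner's Hamilton–Jacobi conditions under $u=\lambda(x)$. They give
$$\dot V+q-\sigma a^\top Ra=-\sigma\|a-\bar k\|_R^2,$$
so $\bar k$ is optimal among inputs that keep the state near the origin and drive it to zero.

We call $\bar k$ *integrable* if $\partial U\,g_a=2\sigma\bar k^\top R$ near the origin for some smooth scalar function $U$. This always holds if $m_a=1$. For constant $g_a$, it means that $R\,\partial\bar k(x)B_a$ is symmetric for all small $x$.

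**Theorem 4.** *Suppose that the columns of $g_a$ span an involutive distribution. If $\bar k$ is locally inducible, then it is integrable and $\bar K$ is inducible. Conversely, an integrable $\bar k$ is locally inducible in each of the following cases.*

1. *$\mathrm{Ran}(B_a)\subseteq\mathrm{Ran}(B_u)$ and $\bar K$ is inducible.*
2. *$\bar K$ is mild, $\operatorname{rank}\bar KB_u=m_a$, and (10) has a solution with $N^\top\mathcal R(X)N\prec0$.*

Involutivity is automatic if $m_a=1$ or $g_a$ is constant. Against a single-input learner, in either case of the theorem, the defender can therefore prescribe all higher-order terms of the learned policy.

## VII. Discussion

### A. On the Mildness Condition

Mildness can be weakened. Let $\sigma=1$, and suppose only that $x^*(Q-\bar K^\top R\bar K)x>0$ for those nonzero $x$ that satisfy $N^\top(j\omega I-A-B_a\bar K)x=0$ for some real $\omega$. Consider the convex set of pairs $(X,L)$ with
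$$X\succ0,\qquad XC^\top=B_a,\qquad\mathcal R(X)+B_uL+L^\top B_u^\top\preceq0.$$
It contains $(P^{-1},\Lambda P^{-1})$ for every exact pair. On this set, $A_c=A+B_uLX^{-1}+B_a\bar K$ satisfies
$$A_c^\top X^{-1}+X^{-1}A_c+Q-\bar K^\top R\bar K\preceq0,$$
so $A_c$ has no imaginary eigenvalue. By connectedness, it is Hurwitz everywhere on the set or nowhere. It therefore suffices to run Algorithm 1 and test its output for stability.

### B. On What Remains Open

Our constructions do not minimize the size of $\Lambda$, and the gain in Theorem 2 may be large. They do not solve (14) for a fixed $\Gamma$. Algorithm 1 is stated in exact arithmetic, and we make no claim about its bit complexity. Theorem 3 uses Partition, so it does not establish strong NP-hardness. Theorem 4 is local, and for unmatched channels its necessary and sufficient conditions differ.

## VIII. Conclusion

We characterized the gains that state feedback can induce in a minimizing linear-quadratic learner, and the mild gains that it can induce in a maximizing one. For the other targets, the problem has an explicit solution with matched channels and a spare actuator, and is NP-hard in general. Under the hypotheses of Theorem 4, integrability is the only additional obstruction to local nonlinear deception. Global nonlinear deception and discrete-time plants are natural next questions.

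## Appendix

### Proof of Lemma 1

The equation $\bar K=\sigma R^{-1}B_a^\top P$ is equivalent to $PB_a=C^\top$. When it holds,
$$PB_a\bar K=\sigma\bar K^\top R\bar K=\sigma PB_aR^{-1}B_a^\top P.$$
Thus (4) is the Lyapunov equation in (6). With $A_c=A+B_u\Lambda+B_a\bar K$, it can also be written as
$$A_c^\top P+PA_c+Q_c=0,\qquad Q_c=Q-\sigma\bar K^\top R\bar K.\tag{16}$$
For a mild target $Q_c\succ0$, so $A_c$ is Hurwitz. This proves item 1.

Multiplying the Lyapunov equation in (6) by $X$ on both sides gives
$$\mathcal R(X)+B_u\Lambda X+X\Lambda^\top B_u^\top=0,$$
which implies $N^\top\mathcal R(X)N=0$. Conversely, the choice (8) makes the left side equal to $(I-B_uB_u^+)\mathcal R(X)(I-B_uB_u^+)$. This vanishes under (7). ∎

### Proof of Lemma 2

We first record two identities that do not require (10) to be feasible. If $X$ is symmetric, $XC^\top=B_a$, and $Y=N^\top XN$, expanding the square gives
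$$\Phi_Y(p,v,\mu)=\|Nv+C^\top\mu-(\hat A^\top+QX)Np\|_{Q^{-1}}^2-p^\top N^\top\mathcal R(X)Np.\tag{17}$$

Next, for any symmetric $Y$, the Hermitian form
$$\Psi_\omega(p,\mu):=\Phi_Y(p,-j\omega p,\mu)=\|C^\top\mu-(j\omega I+\hat A^\top)Np\|_{Q^{-1}}^2-2\,\mathrm{Re}(p^*N^\top B_a\mu)$$
is independent of $Y$. After elimination of $u$, the constraint in (9) is $N^\top((j\omega I-\hat A)x-B_a\mu)=0$. Its Lagrangian is
$$2\,\mathrm{Re}(\mu^*Cx)-x^*Qx+2\,\mathrm{Re}\big(p^*N^\top((j\omega I-\hat A)x-B_a\mu)\big),$$
whose maximum over $x$ is $\Psi_\omega(p,\mu)$. The problem is feasible and strictly concave, so $\mu^*\Theta(\omega)\mu=\min_p\Psi_\omega(p,\mu)$. The $p$-block of $\Psi_\omega$ is positive definite, since $(j\omega I+\hat A^\top)N$ is injective. Hence $\Theta(\omega)$ is its Schur complement, and
$$\operatorname{rank}\Psi_\omega=d+\operatorname{rank}\Theta(\omega).\tag{18}$$

Now consider (12). By (17), $Y_0$ is feasible. The inequality $\Phi_Y(p,p,0)\ge0$ bounds $Y$ from above, so the feasible set is compact and a maximizer $Y$ exists.

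Suppose that $\mathrm{Re}\,s>0$ and $\eta^*[G_0-sG_1\ \ G_2]=0$ for a unit vector $\eta$. Put $h=G_1^\top\eta$. Then $h\ne0$, since otherwise $\eta^*G=0$. For real $p,v,\mu$,
$$\begin{aligned}\Phi_Y(p,v,\mu)&\ge|h^*(sp+v)|^2\\&\ge|h^*(sp+v)|^2-|h^*(\bar sp-v)|^2=4\,\mathrm{Re}(s)\,p^\top\mathrm{Re}(hh^*)\,v.\end{aligned}$$
Therefore $Y+2\,\mathrm{Re}(s)\,\mathrm{Re}(hh^*)$ is feasible and has larger trace, a contradiction.

The pencil $[G_0-sG_1\ \ G_2]$ thus has rank $\rho$ for $\mathrm{Re}\,s>0$, and hence for all but finitely many $s$. Since $\Psi_\omega(p,\mu)=\|(G_0-j\omega G_1)p+G_2\mu\|^2$, the formula for $\rho$ follows from (18). ∎

### Proof of Theorem 1

Observe that $\mu^\top CB_u=0$ if and only if $C^\top\mu\in\mathrm{Ran}(N)$. Moreover, every symmetric $X$ with $XC^\top=B_a$ satisfies
$$\mu^\top C\mathcal R(X)C^\top\mu=\mu^\top(2C\hat AB_a+B_a^\top QB_a)\mu.\tag{19}$$

*Necessity.* Let $X\succ0$ satisfy (7). Then (a) holds, and (19) gives (c). By (17), the form $\Phi_{N^\top XN}$ has rank at most $n$. So does its restriction $\Psi_\omega$, and (18) gives (b).

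*Sufficiency.* Take $X_0$ from (a), and $Y,G$ from Lemma 2. By (b), $\rho\le n$. Append zero rows to $G$ to obtain a matrix $\tilde G=[\tilde G_0\ \ \tilde G_1\ \ \tilde G_2]$ with $n$ rows. Define
$$\mathcal P_0=\{p\in\mathbb R^d:Np\in\mathrm{Ran}(C^\top)\}.$$

*Step 1: $Y$ and $Y_0$ agree on $\mathcal P_0$.* Let $v\in\mathcal P_0$, and choose $\mu$ with $Nv+C^\top\mu=0$. For all $p$ and all real $t$,
$$0\le\Phi_Y(p,tv,t\mu)=\|\hat A^\top Np\|_{Q^{-1}}^2-2t\,p^\top(Yv+N^\top B_a\mu).$$
Thus $Yv=-N^\top B_a\mu=-N^\top X_0C^\top\mu=Y_0v$.

*Step 2: alignment of the factor.* Let $p\in\mathcal P_0$, with $v,\mu$ arbitrary. Step 1 gives $\Phi_Y(p,v,\mu)=\Phi_{Y_0}(p,v,\mu)$. Condition (c) and (19) give $p^\top N^\top\mathcal R(X_0)Np=0$. By (17), the maps $\tilde G$ and
$$(p,v,\mu)\mapsto Q^{-1/2}\big(Nv+C^\top\mu-(\hat A^\top+QX_0)Np\big)$$
have equal norms at every point of $\mathcal P_0\times\mathbb R^d\times\mathbb R^{m_a}$. They therefore differ on this subspace by an isometry between their images, which extends to an orthogonal matrix $\Xi\in\mathbb R^{n\times n}$. That is, $\Xi\tilde G$ equals the displayed map on this subspace.

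Define $Z\in\mathbb R^{n\times d}$ by $\Xi\tilde G_0=-Q^{-1/2}(\hat A^\top N+QZ)$. Then
$$\begin{gathered}\Phi_Y(p,v,\mu)=\|Nv+C^\top\mu-(\hat A^\top N+QZ)p\|_{Q^{-1}}^2\quad\text{for all }p,v,\mu,\\Zp=X_0Np\quad\text{for }p\in\mathcal P_0.\end{gathered}\tag{20}$$
Comparing coefficients with (11), we obtain
$$N^\top Z=Y,\qquad CZ=B_a^\top N,\qquad N^\top\hat AZ+Z^\top\hat A^\top N+Z^\top QZ=0.$$

*Step 3: positive definite completion.* The matrix $\Delta=Z-X_0N$ vanishes on $\mathcal P_0$ and satisfies $N^\top\Delta=Y-Y_0$ and $C\Delta=0$. On $\mathcal S=\mathrm{Ran}(N)+\mathrm{Ran}(C^\top)$, define
$$T\xi=X_0\xi+\Delta p\qquad\text{for }\xi=Np+C^\top\mu.$$
This is well defined, because $\xi=0$ implies $p\in\mathcal P_0$. For a second vector $\xi'=Np'+C^\top\mu'$,
$$\xi'^\top T\xi=\xi'^\top X_0\xi+p'^\top(Y-Y_0)p.$$
This bilinear form is symmetric and positive definite on $\mathcal S$. In an orthonormal basis adapted to $\mathcal S\oplus\mathcal S^\perp$, the map $T$ thus has components $T_1\succ0$ and $T_2$. Set
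$$X=\begin{bmatrix}T_1&T_2^\top\\T_2&I+T_2T_1^{-1}T_2^\top\end{bmatrix}\succ0.\tag{21}$$
Since $X$ extends $T$, we have $XN=Z$ and $XC^\top=B_a$. The last identity of Step 2 is then $N^\top\mathcal R(X)N=0$. Lemma 1 completes the proof. ∎

### Proof of Corollary 1

If $\operatorname{rank}\bar KB_u=m_a$, then $m_a\le m_u$, so (b) holds. Also, (c) is vacuous. A solution $X\succ 0$ of (7) for $Q'\succeq Q$ solves (10) for $Q$. This proves item 1.

For item 2, choose $\mu\ne0$ with $\mu^\top CB_u=0$. Condition (c) for the target $t\bar K$ requires
$$\|B_a\mu\|_Q^2+2t\,\mu^\top CAB_a\mu+t^2\mu^\top CB_a\bar KB_a\mu=0.$$
This polynomial has a positive constant term, and hence at most two roots.

For item 3, a solution of (7) satisfies $\mathcal R(X)=AX+XA^\top+XQX+B_aR^{-1}B_a^\top$. Thus $\|Q^{1/2}XNp\|^2\le-2p^\top N^\top AXNp$ for all $p$. By Cauchy–Schwarz, $\|Q^{1/2}XN\|\le2\|Q^{-1/2}A^\top N\|$. The claim follows from $R^{-1}B_a^\top N=\bar KXN$. ∎

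### Proof of Theorem 2

*Necessity.* Let $(\Lambda,P)$ be an exact pair and $X=P^{-1}$. Then $CB_a=B_a^\top PB_a\succ0$, so $\bar K$ has full row rank. Suppose that the matrix in (13) loses row rank at $s$. Then there are $\eta\ne0$ and $\nu$ with
$$\eta^*(A-sI)+\nu^*\bar K=0,\qquad\eta^*B_u=0.$$
The range inclusion gives $B_a^\top\eta=0$, and so $\bar KX\eta=0$. By (7),
$$0=\eta^*\mathcal R(X)\eta=2\,\mathrm{Re}(s)\,\eta^*X\eta+\|X\eta\|_Q^2.$$
Hence $\mathrm{Re}\,s<0$.

*Construction of exact pairs.* Assume (13), and put $H=CB_a\succ0$. Then $\mathbb R^n=\ker C\oplus\mathrm{Ran}(B_a)$. Let $\mathcal X_2=\ker C\cap\mathrm{Ran}(B_u)$, let $\mathcal X_1$ be a complement of $\mathcal X_2$ in $\ker C$, and let $\mathcal X_3=\mathrm{Ran}(B_a)$. Inducibility is invariant under changes of state coordinates, so we may assume
$$B_a=[0\ \ 0\ \ I]^\top,\qquad C=[0\ \ 0\ \ H],\qquad\mathrm{Ran}(B_u)=\mathcal X_2\oplus\mathcal X_3.$$
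The rank condition in (13) is now the Hautus test for stabilizability of $(A_{11},A_{12})$. Replacing the coordinate $x_2$ by $x_2-Lx_1$ preserves the displayed forms and changes $A_{11}$ to $A_{11}+A_{12}L$. We may therefore assume that $A_{11}$ is Hurwitz.

Let $P_1\succ0$ solve $A_{11}^\top P_1+P_1A_{11}+Q_{11}=0$. For every $\epsilon>0$, the inverse of
$$P=\operatorname{diag}(P_1,\epsilon I,H)$$
satisfies (7). Hence there is an exact pair $(\Lambda_0,P)$. This settles the mild case.

*Stabilization.* Let $m_u>m_a$, so that $\mathcal X_2\ne\{0\}$. Choose an orthonormal basis $(o_i,o_i')$, $i=1,\dots,m_u$, of $\mathbb R^{m_u-m_a}\times\mathbb R^{m_a}$ with every $o_i\ne0$. The vectors
$$b_i=(0,\ \epsilon^{-1/2}o_i,\ H^{-1/2}o_i')$$
form a basis of $\mathrm{Ran}(B_u)$ that is orthonormal for the inner product $x^\top Py$.

The form $Q_c$ in (16) agrees with $Q$ on $\ker C$, so it is positive definite on $\mathcal X_1\oplus\mathcal X_2$. Since $\sqrt\epsilon\,b_i\to(0,o_i,0)$ as $\epsilon\to0$, we can fix $\epsilon$ so that $Q_c$ is positive definite on $\mathcal X_1\oplus\operatorname{span}(b_i)$ for each $i$. Define
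$$S=\sum_{l=1}^{\lfloor m_u/2\rfloor}l\,\big(b_{2l-1}b_{2l}^\top-b_{2l}b_{2l-1}^\top\big)P.$$
Then $PS$ is skew-symmetric, and $S=B_u\Lambda_1$ for some $\Lambda_1$. Therefore $(\Lambda_0+\theta\Lambda_1,P)$ is an exact pair for every real $\theta$. Its closed-loop matrix is $A_0+\theta S$, where $A_0=A+B_u\Lambda_0+B_a\bar K$.

The matrix $S$ is skew-adjoint for our inner product. Its nonzero eigenvalues $\pm jl$ are simple, with eigenvectors $b_{2l-1}\pm jb_{2l}$. Its kernel is $\mathcal X_1$ if $m_u$ is even, and $\mathcal X_1\oplus\operatorname{span}(b_{m_u})$ otherwise. By the choice of $\epsilon$, the form $Q_c$ is positive definite on every eigenspace of $S$.

We use first-order perturbation theory for semisimple eigenvalues [20, Ch. II, §2.3]. As $\theta\to\infty$, each eigenvalue of $A_0+\theta S$ has the form $\theta\lambda+\lambda'+o(1)$. Here $\lambda$ is an eigenvalue of $S$, and $\lambda'$ is an eigenvalue of the compression of $A_0$ by the corresponding eigenprojection. These projections are $P$-orthogonal. If $z$ is an eigenvector of the compression, (16) gives
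$$2\,\mathrm{Re}(\lambda')\,z^*Pz=-z^*Q_cz<0.$$
Since $\mathrm{Re}\,\lambda=0$, the matrix $A_0+\theta S$ is Hurwitz for large $\theta$. Lemma 1 applies. ∎

### Proof of Corollary 2

By Theorem 2, all inducible gains lie in $\mathcal K$. Adding $\epsilon\sigma R^{-1}B_a^\top$ shows that the gains with $\sigma RKB_a\succ0$ are dense in $\mathcal K$. Fix one of them, and use the coordinates of the preceding proof, before the change of $x_2$.

Perturb its matrix $C$ to $H[-L_1\ \ {-L_2}\ \ I]$. This preserves $CB_a=H$, and the rank condition in (13) becomes stabilizability of
$$(A_{11}+A_{13}L_1,\ A_{12}+A_{13}L_2).\tag{22}$$
There is nothing to check if $d=0$. Otherwise, $(A_{11},[A_{12}\ \ A_{13}])$ is controllable, and we can choose $L_2$ so that $D=A_{12}+A_{13}L_2$ has a nonzero column $b$.

Heymann's lemma [21] states that if $(F,B)$ is controllable and $0\ne b\in\mathrm{Ran}(B)$, then $(F+BL,b)$ is controllable for some $L$. Apply it to $(A_{11},[D\ \ A_{13}])$. Feedback through $D$ does not affect controllability from $D$, so (22) is controllable for some $L_1$.

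Controllability of (22) therefore fails only on a proper algebraic set, and holds for some arbitrarily small $(L_1,L_2)$. Theorem 2 gives the density claim. Finally, $J^\star(\Gamma)$ is at least the squared distance from $\bar K$ to $\mathcal K$, while $\limsup_{\Gamma\to0}J^\star(\Gamma)\le\|K-\bar K\|_{\mathrm F}^2$ for each inducible $K$. ∎

### Proof of Theorem 3

We reduce from Partition, which is NP-complete [22]. Given nonnegative integers $w_1,\dots,w_r$, it asks whether $\Sigma_\varepsilon=\sum_i\varepsilon_iw_i$ vanishes for some $\varepsilon\in\{-1,1\}^r$. After appending zeros, assume $r=8l+5$. Put $W=1+\sum_iw_i$.

*Step 1: the instance.* Let $0<\tau\le1/(4W)$ be a rational number, to be fixed in Step 3. Set $\delta=\tau^3/8$ and $\kappa=4\cdot16^l\tau^4$. For an integer $M\ge\tau^{-2}$, define
$$\phi_\varepsilon(s)=\prod_{i=1}^r(s+\tau\varepsilon_iw_i),\qquad\psi(s)=\big((s+\delta)^2+1\big)^2(s+1)^{8l},\qquad\chi(s)=(s+M)\psi(s).$$
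The modulus of $\phi_\varepsilon$ on the imaginary axis is independent of $\varepsilon$, and we denote it by $|\phi|$. Let $e(s)=(1,s,\dots,s^{r-1})^\top$. We construct a rational $Q_1\succ0$ such that, at $s=j\omega$,
$$e^*Q_1e=|\chi|^2-|\phi|^2=M^2|\psi|^2+\big(\omega^2|\psi|^2-|\phi|^2\big).\tag{23}$$

The last term is an even polynomial in $\omega$ of degree at most $2r-2$. It equals $e^*D_0e$ for a diagonal matrix $D_0$. In the monomial basis, $|(s+1)^{8l}|^2$ has a positive diagonal Gram matrix, and $|(s+\delta)^2+1|^2$ has the Gram matrix
$$\begin{bmatrix}(1+\delta^2)^2&0&1\\0&2\delta^2&0\\1&0&1\end{bmatrix}\succ0.$$
If two factors have Gram matrices $G,G'\succ0$, their product has the Gram matrix $E^\top(G\otimes G')E\succ0$. Here $E$ is the injective zero-one matrix that expresses the tensor product of the two monomial vectors in terms of the longer monomial vector. Thus $|\psi|^2=e^*G_\psi e$ for a rational $G_\psi\succ0$.

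Choose $M$ by repeated doubling so that $Q_1=M^2G_\psi+D_0\succ0$. This takes time polynomial in the input length and the bit length of $\tau$, because $\lambda_{\min}(G_\psi)\ge\det G_\psi/(\operatorname{tr}G_\psi)^{r-1}$.

Let $(A_1,b)$ be the companion pair with $(sI-A_1)^{-1}b=e(s)/\chi(s)$. Let $\beta-2$ be the coefficient of $s^{r-1}$ in $\chi$. Define
$$A=\begin{bmatrix}A_1&-b/(2R)\\0&-1\end{bmatrix},\qquad B_u=\begin{bmatrix}0\\1\end{bmatrix},\qquad B_a=\begin{bmatrix}b\\\beta\end{bmatrix},$$
$$R=\frac12+\frac1{2\kappa M},\qquad Q=\operatorname{diag}(Q_1,1),\qquad\bar K=R^{-1}B_u^\top.$$
Then $A$ is Hurwitz, $(A,B_u)$ is controllable, and $\bar KB_u\ne0$.

*Step 2: exact pairs correspond to sign choices.* As $\Lambda$ varies,
$$\hat A_\Lambda=\begin{bmatrix}A_1&0\\c^\top&-\alpha\end{bmatrix}$$
has arbitrary $c\in\mathbb R^r$ and $\alpha\in\mathbb R$. An exact pair requires $\alpha>0$. For such $\alpha$, let $P\succ0$ solve the Lyapunov equation in (6), and put $T(s)=C(sI-\hat A_\Lambda)^{-1}B_a$. Then
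$$1-T(s)=\frac{\nu(s)}{\chi(s)(s+\alpha)},\qquad\nu(s)=(s+\alpha-\beta)\chi(s)-c^\top e(s).$$
Thus $\nu$ is an arbitrary monic polynomial of degree $r+1$ whose coefficient of $s^r$ is $\alpha-2$.

For $x=(j\omega I-\hat A_\Lambda)^{-1}B_a=(e/\chi,\ T)$, the Lyapunov equation gives $x^*Qx=2\,\mathrm{Re}(B_a^\top Px)$. Together with (23), this yields
$$2\,\mathrm{Re}\big((B_a^\top P-C)x\big)=|1-T|^2-|\phi|^2/|\chi|^2.\tag{24}$$

If $(\Lambda,P)$ is exact, then $|\nu(j\omega)|=|\phi|\,|j\omega+\alpha|$ for all $\omega$. Comparing the roots of $\nu(s)\nu(-s)$ gives $\nu=\phi_\varepsilon(s)(s\pm\alpha)$ for some $\varepsilon$. The plus sign would require $\tau\Sigma_\varepsilon=-2$, which is impossible. Hence
$$\nu(s)=\phi_\varepsilon(s)(s-\alpha),\qquad\alpha=1+\tau\Sigma_\varepsilon/2.\tag{25}$$

Conversely, each $\varepsilon$ defines a gain $\Lambda$ through (25). By (24), the stable, strictly proper function $(B_a^\top P-C)(sI-\hat A_\Lambda)^{-1}B_a$ has zero real part on the imaginary axis, so it vanishes identically. The roots of $\nu$ are real and at least $-1/4$, whereas the real roots of $\chi(s)(s+\alpha)$ are at most $-7/8$. The realization of $T$ is therefore minimal, and $(\hat A_\Lambda,B_a)$ is controllable. It follows that $B_a^\top P=C$, so the pair is exact.

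*Step 3: stability selects the balanced signs.* The closed-loop matrix is $\hat A_\Lambda+B_aC/(2R)$, with characteristic polynomial $\chi(s)(s+\alpha)(1-T(s)/(2R))$. Under (25), it is Hurwitz if and only if the equation
$$\Omega(s):=\frac{\kappa\,\phi_\varepsilon(s)(s-\alpha)}{(1+s/M)\psi(s)(s+\alpha)}=-1\tag{26}$$
has no solution with $\mathrm{Re}\,s\ge0$. By conjugation, we may assume $\mathrm{Im}\,s\ge0$.

Suppose first that $|s|\ge10r$. Then $\Omega$ is the product of $\kappa/(s^{-1}+M^{-1})$, which has positive real part, and $2r+1$ factors $(1-z/s)^{\pm1}$ with $|z|\le2$. The absolute values of their arguments sum to at most $(2r+1)\pi/(10r)<\pi/2$. So (26) has no solution there.

In what follows, $O(\cdot)$ hides a constant bounded by $(rW)^{c_0r}$ for an absolute constant $c_0$, uniformly in $\tau$, $M$, and $\varepsilon$. Put $s_0=j-\delta$, and write $\Omega(s)=\tau^4h(s)/(s-s_0)^2$, where
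$$h(s)=\frac{4\cdot16^l\,\phi_\varepsilon(s)(s-\alpha)}{(1+s/M)(s-\bar s_0)^2(s+1)^{8l}(s+\alpha)}.$$
Each linear factor of the denominator has modulus at least $1/2$, both on the remaining quarter-disc $|s|\le10r$ and on the disc $|s-j|\le1/2$. Hence $h=O(1)$ on these sets. Every remaining solution of (26) therefore satisfies $s-s_0=O(\tau^2)$.

We have $(1+j)^{8l}=16^l$, $(j-\bar s_0)^2=-4+O(\tau^3)$, and
$$\phi_\varepsilon(j)=j\big(1-j\tau\Sigma_\varepsilon+O(\tau^2)\big),\qquad\frac{j-\alpha}{j+\alpha}=j\big(1+\tfrac12j\tau\Sigma_\varepsilon+O(\tau^2)\big).$$
Using $M\ge\tau^{-2}$ and Cauchy's estimate for $h'$, we obtain, for small $\tau$,
$$h(s)=1-\tfrac12j\tau\Sigma_\varepsilon+O(\tau^2)\qquad\text{whenever }s-s_0=O(\tau^2).$$
All remaining solutions thus lie in the disc $|s-s_0|<2\tau^2$. There, (26) is equivalent to $s-s_0=\pm j\tau^2\sqrt{h(s)}$, with the principal square root. By Rouché's theorem, each sign gives exactly one solution $s_\pm$ in this disc, and
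$$\mathrm{Re}\,s_\pm=\tau^3\Big(-\frac18\pm\frac{\Sigma_\varepsilon}4+O(\tau)\Big).$$

Take $\tau=(rW)^{-c_1r}$, with $c_1$ a sufficiently large absolute integer. All the preceding smallness requirements then hold, and the last error term is below $1/16$. Since $\Sigma_\varepsilon$ is an integer, the closed loop is Hurwitz exactly when $\Sigma_\varepsilon=0$. The number $\tau$ has polynomial bit length, so Lemma 1 completes the reduction. ∎

### Proof of Theorem 4

For necessity, take $U=V$ and compare the lowest-order terms in (15). For sufficiency, note that $CB_u$ has full row rank in both cases. In case 1, this follows from $CB_a\succ0$ and the range inclusion.

*Step 1: a suitable linear solution.* We claim that there is an exact pair $(\Lambda,P)$ with $K_u(\Lambda)=\bar K$ such that
$$B_u^\top Px=0,\quad(\hat A_\Lambda-sI)x=B_a\mu,\quad\mathrm{Re}\,s\ge0\quad\Longrightarrow\quad x=0.\tag{27}$$

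In case 1, take any exact pair that induces $\bar K$. The hypotheses of (27) give $x^*PB_a=0$. Then (6) gives $2\,\mathrm{Re}(s)\,x^*Px=-x^*Qx$, so $x=0$.

In case 2, take the pair constructed in Theorem 1 from a strictly feasible $X_0$. It satisfies $N^\top XN=Y$. Under the hypotheses of (27), write $x=XNp$. By (6), $\hat A_\Lambda XN=-X(\hat A^\top+QX)N$. Hence
$$-sNp-C^\top\mu-(\hat A^\top+QX)Np=0,$$
and (17) gives $\Phi_Y(p,-sp,-\mu)=0$.

Since $[N\ \ C^\top]$ is injective, $\rho\ge d+m_a$. By Lemma 2, $[G_0-sG_1\ \ G_2]$ is then injective for $\mathrm{Re}\,s>0$, so $p=0$ in that case. If $\mathrm{Re}\,s=0$, then
$$0=\Phi_Y(p,-sp,-\mu)=\Phi_{Y_0}(p,-sp,-\mu)\ge-p^*N^\top\mathcal R(X_0)Np,$$
and strict feasibility again gives $p=0$.

*Step 2: a stable projection.* The subspace $\mathcal V=\ker B_u^\top P$ has dimension $d$. It meets $\mathrm{Ran}(B_a)$ trivially, because $B_u^\top PB_a=(CB_u)^\top$ is injective. Write $\mathbb R^n=\mathcal V\oplus\mathrm{Ran}(B_a)\oplus\mathcal E$, and let $F_{ik}$ be the corresponding blocks of $\hat A_\Lambda$.

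Property (27) is the Hautus test for detectability of $(F_{31},F_{11})$. Choose $L$ so that $F=F_{11}+LF_{31}$ is Hurwitz, and put $\Pi=[I\ \ 0\ \ L]$. Then $\Pi B_a=0$, the map $\Pi$ is injective on $\mathcal V$, and
$$\Pi\hat A_\Lambda x=F\Pi x\qquad\text{for }x\in\mathcal V.\tag{28}$$

*Step 3: normalization.* By the Frobenius theorem, there is a smooth local map $\zeta$ into $\mathbb R^{n-m_a}$ with $\zeta(0)=0$, $\partial\zeta\,g_a=0$, and $\ker\partial\zeta(0)=\mathrm{Ran}(B_a)$. Linear combinations of its components give a map $\pi=\Pi x+O(\|x\|^2)$ with $\partial\pi\,g_a=0$.

Let $U$ be given by integrability. Adding a function of $\zeta$ to $U$ does not change $\partial U\,g_a$. Since $\partial U(0)B_a=0$, subtracting an affine function of $\zeta$ gives $U=x^\top P'x+O(\|x\|^3)$ with $P'$ symmetric. The integrability equation then gives $P'B_a=C^\top$. Thus $(P-P')B_a=0$, and adding a quadratic form in $\zeta$ makes $P'=P$.

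Put $\hat f=f+\frac12g_a\bar k+g_u\Lambda x$. Its linear part is $\hat A_\Lambda x$, so (6) gives
$$\partial U\,\hat f+q=O(\|x\|^3).\tag{29}$$

*Step 4: a reduced Hamilton–Jacobi equation.* For small $y,\xi\in\mathbb R^d$, consider
$$\pi(x)=y,\qquad\big(\partial U(x)+\xi^\top\partial\pi(x)\big)g_u(x)=0.\tag{30}$$
At the origin, the Jacobian in $x$ has block rows $\Pi$ and $2B_u^\top P$, so it is invertible. Hence (30) has a unique small solution $x(y,\xi)$, which is smooth. Define
$$\mathcal H(y,\xi)=\big[(\partial U+\xi^\top\partial\pi)\hat f+q\big]_{x=x(y,\xi)}.$$
To first order, $x(y,0)$ is the vector of $\mathcal V$ with $\Pi x=y$. By (28) and (29), there is a matrix $D$ such that
$$\mathcal H(y,\xi)=\xi^\top Fy+\xi^\top D\xi+O(\|(y,\xi)\|^3).$$

The linearized Hamiltonian vector field is block upper triangular, with diagonal blocks $F$ and $-F^\top$. The origin is therefore hyperbolic, with stable subspace $\{\xi=0\}$. By the stable manifold theorem, its local stable manifold is a smooth graph $\xi=\varphi(y)=O(\|y\|^2)$.

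The flow preserves $\mathcal H$ and the symplectic form, while points and tangent vectors of this manifold converge to zero under the flow. Both $\mathcal H$ and the symplectic form thus vanish on the manifold. Hence $\varphi^\top=\partial W$ for a smooth function $W=O(\|y\|^3)$, and $\mathcal H(y,\varphi(y))=0$. If $d=0$, take $W=0$.

*Step 5: the deceptive feedback.* Set $V=U+W\circ\pi$. Then $V=x^\top Px+O(\|x\|^3)$, and the first equation in (15) holds. The residual $e=\partial V\,\hat f+q$ is $O(\|x\|^3)$.

If $\partial V(x)g_u(x)=0$, then $x$ solves (30) with $y=\pi(x)$ and $\xi=\varphi(y)$. Therefore $e(x)=\mathcal H(y,\varphi(y))=0$. The functions $y=\pi(x)$ and $z=(\partial V\,g_u)^\top$ are local coordinates, by the invertibility of the same Jacobian as in Step 4. Since $e(y,0)=0$,
$$e(y,z)=-z^\top\tilde\lambda(y,z),\qquad\tilde\lambda(y,z)=-\int_0^1\partial_ze(y,tz)^\top\,\mathrm dt.$$
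The function $\tilde\lambda$ is smooth and $O(\|x\|^2)$. With $\lambda=\Lambda x+\tilde\lambda$, we obtain
$$\partial V(f+g_u\lambda)+q+\sigma\bar k^\top R\bar k=e+z^\top\tilde\lambda=0.$$
This is the second equation in (15). Finally, $A+B_u\Lambda+B_a\bar K$ is Hurwitz by Step 1. ∎
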